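# Minimax variable screening for multivariate additive random-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the weakest signal at which the active covariates of a multivariate additive random-effects model can be selected exactly. Suppose that $J$ subjects share $n$ random design points, that the noise level is $\sigma$, and that at most $q$ covariates carry possibly correlated random effects of smoothness $r>0$. When the covariates are independent or have known conditional laws, the threshold for the squared signal is
$$
n^{-2r}+\left\{\frac{\sigma^2}{n\sqrt J}+\frac{q\min(1,q/n)^{2r}}{n\sqrt{\min(n,J)}}\right\}^{4r/(4r+1)}.
$$
A polynomial-time forward procedure attains it without knowing $q$, $\sigma$ or $r$, apart from an upper bound on $r$. The procedure needs only polylogarithmically many subjects and allows more active covariates than design points. The earlier theory for this model required $J\gg n^2\log n$, $q=O(\log n)$ and signals bounded away from zero.

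*AMS 2020 subject classifications:* primary 62G08; secondary 62C20, 62H15.

*Keywords:* Beamforming; Minimax threshold; Multivariate additive models; Nonparametric variable screening.

## 1. Introduction

We study variable screening when $J$ subjects are observed at the same $n$ points of $[0,1)^p$ and
$$
y_{ij}=\mu_i+\mu_j'+\sum_{k\in\nu_0}f_{kj}(x_{ik})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le J. \tag{1}
$$
Here $\nu_0$ is an unknown set of at most $q\le p$ covariates, the $\mu_i$ are fixed effects, and the errors have scale $\sigma$. Each $f_{kj}$ is a mean-zero random function of smoothness $r$. Its constant part is absorbed in the intercept $\mu'_j$, so that $\int_0^1f_{kj}=0$. Ding, Zhang and Zhang [8] introduced this model to relate the potency of many drugs to gene expression in a common panel of cell lines.

The effects of different covariates on one subject may be correlated. We therefore measure the signal of covariate $k$ by the variability that the other effects cannot explain,
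$$
\rho_k^2=\int_0^1\min_{\zeta\in\mathcal L_{-k}}\mathbb E\{f_{k1}(t)-\zeta\}^2\,dt,
$$
where $\mathcal L_{-k}$ is the closed linear span of the variables $f_{l1}(t)$, $l\ne k$. This is the functional counterpart of the limiting power in [8, Theorem 1]. For uncorrelated effects it equals $\int\mathbb Ef_{k1}^2$. Our aim is to find how small $\rho_k^2$ can be.

Building on the linear method of Zhang and Oftadeh [20], Ding et al. [8, Theorem 4] obtained selection consistency for a nulled beamformer. Their conditions force $r>1$, $q=O(\log n)$ and $J/(n^2\log n)\to\infty$. They also keep the covariance matrix of the spline coefficients bounded away from zero.

For one response, selection and detection rates are known in the white noise model (Butucea and Stepanova [1], Kotekal and Gao [11]), where the components do not interfere with each other. Under a random design, Wahl [19, Corollary 3] requires, among other conditions, a squared signal exceeding $q(q/n)^{2r}$. For linear models with independent random coefficients, recovery with $q>n$ was established by Fengler et al. [10] and, with a separate design for each subject, by Ramesh et al. [14]. Chen et al. [6] select correlated linear random effects under an irrepresentability condition. We know of no earlier minimax result for model (1).

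We show that the threshold for $\rho_k^2$ is, up to logarithmic factors, the smaller of one and
$$
\Delta=n^{-2r}+\Big(\frac vn\Big)^{4r/(4r+1)},\qquad v=\frac{\sigma^2}{\sqrt J}+\frac{\tau^2}{\sqrt{n\wedge J}},\qquad \tau^2=q\Big(1\wedge\frac qn\Big)^{2r}. \tag{2}
$$
The quantity $\tau^2$ is the variance of the parts of the active components that $n$ points cannot resolve. Additional subjects average out the errors indefinitely, but they reduce this interference only until $J$ reaches $n$. The upper bound rests on a filter that suppresses correlated interference even when it is much weaker than the noise. The lower bound hides the signal in the fluctuations of a random covariance structure.

Section 2 describes the procedure. Section 3 proves the two bounds and also weakens the requirement on $J$ in the fixed-design setting of [8]. Section 4 discusses the limits of the results, and Appendix A contains the lemmas.

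We put $L=\log(np)$. The letters $c,C$ denote positive constants depending only on $r$ and on the constants $K,\bar r$ below. We write $a\lesssim b$ if $a\le L^Cb$, and $a\asymp b$ if $cb\le a\le Cb$. Throughout, $n$ exceeds a constant, and $o(1)$ is uniform as $n\to\infty$. The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L_s$ norm of a random variable is $\|\cdot\|_s$. The symbol $\preceq$ denotes the semidefinite order.

## 2. Proposed methodology

Let $|f|_r$ be the Hölder norm of order $r$, including the supremum norm. Write $x$ for a generic design point and $x_{-k}$ for its coordinates other than $x_k$. We assume the following.

**C1:** $\big\||f_{kj}|_r\big\|_s\le Ks^K$ for all $s\ge2$, and an integer $\bar r\ge r$ is known.

**C2:** The design points are i.i.d. Either their coordinates are independent, with unknown marginal laws, or each conditional law of $x_k$ given $x_{-k}$ can be sampled.

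Under C2 we can attach to each of the first $\lfloor n/2\rfloor$ rows a copy $\tilde x_{ik}$, drawn independently from the law of $x_{ik}$ given $x_{i,-k}$. For independent coordinates, take $\tilde x_{ik}=x_{i+\lfloor n/2\rfloor,k}$. Such copies come from the conditional randomization test of Candès et al. [3].

For any variable $\zeta$ with values $\zeta_1,\dots,\zeta_J$ on the subjects, boldface denotes the centred and scaled vector $\boldsymbol\zeta=J^{-1/2}(\zeta_j-\bar\zeta)_{j\le J}$. In particular, row $i$ of the data becomes $\mathbf y_i\in\mathbb R^J$, which is free of $\mu_i$.

Let $B=\lceil L^2\rceil$ and $N=\lfloor n/(8B^2)\rfloor$. From the first $\lfloor n/2\rfloor$ rows we form $B$ stages, each with $B$ blocks, each block consisting of four groups of $N$ rows. All groups are disjoint.

Let $\mathcal D=\{1,2,4,\dots\}\cap[1,N]$. For $d\in\mathcal D$, let $V_d$ be the piecewise polynomials of degree less than $\bar r$ on $d$ equal cells. Let $V_0$ be the constants. For $h\ge1$, let $m(h)$ be the largest $m\in\mathcal D\cup\{0\}$ with $hm\le N/L^2$.

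### 2.1. Nulling and filtering

Fix a block and a set $\omega$ of covariates already selected. On the first group, regress $\mathbf y$ by least squares on a constant and on the spaces $V_{m(|\omega|)}$ in the variables $x_l$, $l\in\omega$. Let $\mathbf z_i$ be the residuals from this fit in the other three groups.

Let $Z$ be the $N\times J$ residual matrix of the second group, so that $\hat C=ZZ^\top$ is its sample response covariance matrix. For $\lambda>0$ define
$$
Q_\lambda=I_J-Z^\top\big[\hat C+\{\lambda-\lambda_{\min}(\hat C)\}I_N\big]^{-1}Z,\qquad Q_\infty=I_J .
$$
Inverting a covariance matrix to suppress interference goes back to Capon [4], and removing noise from its diagonal is familiar in array processing [15]. Our loading $\lambda-\lambda_{\min}(\hat C)$ may be negative, in which case $Q_\lambda$ has negative eigenvalues.

### 2.2. Indices for covariates

Let $\psi$ be the vector of an $L_2[0,1]$-orthonormal basis of $V_d$, and put $\delta_i=\psi(x_{ik})-\psi(\tilde x_{ik})$. For $k\notin\omega$ define
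$$
T_{k,d,\lambda}=\frac1{N^2}\sum_{i\in\text{group }3}\ \sum_{i'\in\text{group }4}(\delta_i^\top\delta_{i'})\,(\mathbf z_i^\top Q_\lambda\mathbf z_{i'}).
$$
As in Chen and Qin [5], only products between different rows enter. Taking residuals before using the copies follows Liu et al. [12].

### 2.3. Forward screening procedure

As in [8, 9], we alternate between screening and nulling.

*Initialization:* Set $\omega_0=\emptyset$ and $\Lambda=\{2^h:h\in\mathbb Z,\ |h|\le B\}\cup\{\infty\}$.

*Screening:* At stage $t$, compute the indices in each block with $\omega=\omega_{t-1}$. Form $\omega_t$ by adding every $k$ for which, for some $(d,\lambda)\in\mathcal D\times\Lambda$, at least $3B/4$ blocks give $T_{k,d,\lambda}>0$.

*Stopping rule:* After $B$ stages, return $\hat\nu=\omega_B$.

The cost is polynomial in $n$, $p$ and $J$.

## 3. Asymptotic analysis

Let $\mathcal L$ be the closed linear span of all the variables $f_{k1}(t)$. We need two more conditions.

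**C3:** The design, the subject effects $(\mu'_j,f_{kj})_{k,j}$ and the errors are mutually independent, and the error rows are i.i.d. The sequences $\{(f_{kj})_k\}_j$ and $\{\varepsilon_{1j}\}_j$ are centred, stationary and strongly mixing, with coefficients $\alpha(h)\le K\exp(-h^{1/K}/K)$. For $s\ge2$ and $\zeta\in\mathcal L$, we have $\|\zeta\|_s\le Ks^K\|\zeta\|_2$ and $\|\varepsilon_{11}\|_s\le Ks^K\sigma$.

**C4:** For every $k$ and every half-open interval $\mathcal I\subseteq[0,1)$ of length at least $1/n$, we have $|\mathcal I|/K\le\mathbb P(x_k\in\mathcal I\mid x_{-k})\le K|\mathcal I|$. Moreover, if $g=\sum_{k\in\nu_0}g_k(x_k)$ has bounded, centred summands, then for $s\ge2$,
$$
K^{-1}\sum_k\mathbb Eg_k^2\le\mathbb Eg^2\le K\sum_k\mathbb Eg_k^2,\qquad \|g\|_s\le Ks^K\Big(\sum_k\|g_k\|_\infty^2\Big)^{1/2}.
$$

The displayed inequalities are automatic for independent covariates. All of C4 holds when the covariates form independent clusters of bounded size with joint densities bounded above and below. Condition C4 also permits covariates recorded on a grid.

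### 3.1. With signals above the threshold

**Theorem 1.** *There is a constant $A$ with the following property. Under Conditions C1–C4, if $n\wedge J\ge L^A$, then with probability at least $1-1/n$,*
$$
\{k\in\nu_0:\rho_k^2\ge L^A\Delta\}\subseteq\hat\nu\subseteq\nu_0 .
$$
*In particular, $\mathbb P(\hat\nu=\nu_0)\ge1-1/n$ whenever $\min_{k\in\nu_0}\rho_k^2\ge L^A\Delta$.*

We first fix some notation. Let $\pi_k$ be the law of $x_k$, and drop the index $j$ for a generic subject. For $d\in\mathcal D\cup\{0\}$, let $e_{k,d}$ be the residual of $f_k$ after $L_2(\pi_k)$-projection onto $V_d$. Put
$$
w_{k,d}=\int\mathbb Ee_{k,d}^2\,d\pi_k,\qquad w_k=w_{k,0},\qquad w(\omega)=\sum_{k\in\nu_0\setminus\omega}w_k .
$$

By Markov's polynomial inequality, a polynomial of degree less than $\bar r$ on a cell has at least half its maximum modulus on a subinterval of length $c/d\ge1/n$. Hence, for $d\in\mathcal D$, $g\in V_d$, and $\pi$ the marginal or conditional law of $x_k$,
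$$
\int g^2\,d\pi\asymp\int_0^1g^2,\qquad\|g\|_\infty^2\le Cd\int_0^1g^2 . \tag{3}
$$
These relations hold cell by cell, so the projections are bounded in supremum norm. Taylor approximation and the definition of $m(\cdot)$ then give
$$
\|e_{k,d}\|_\infty\le C(d\vee1)^{-r}|f_k|_r,\qquad w_{k,d}\le C(d\vee1)^{-2r},\qquad q\{m(q)\vee1\}^{-2r}\lesssim\tau^2 . \tag{4}
$$

Given $k$ and $d\in\mathcal D$, let $b_a$, $a\le\dim V_d$, be the coefficients of $e_{k,0}-e_{k,d}\in V_d$ in an $L_2(\pi_k)$-orthonormal basis. Let $\iota_a$ be the residual of $b_a$ after projection onto $\mathcal L_{-k}$, and put $\kappa=\sum_a\mathbb E\iota_a^2$. Since $\int f_k=0$, replacing $f_k$ by $e_{k,0}$ in the definition of $\rho_k^2$ can only increase it. By (3) and (4),
$$
\rho_k^2\le C(\kappa+d^{-2r}). \tag{5}
$$

Finally, condition on the subject effects and on the first group of a block. The remaining residual rows are then i.i.d. of the form $\mathbf z=\mathbf r(x)+\boldsymbol\varepsilon$. We denote the second moment matrices of $\mathbf r(x)$, $\boldsymbol\varepsilon$ and $\mathbf z$ by $\Gamma_{\mathbf r}$, $\Gamma_{\boldsymbol\varepsilon}$ and $\Gamma=\Gamma_{\mathbf r}+\Gamma_{\boldsymbol\varepsilon}$.

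**Proof of Theorem 1.** Condition on subject effects satisfying Lemma 2. Given the earlier stages, the blocks of a stage are i.i.d. By Hoeffding's inequality, the proportion of positive indices is within $1/8$ of its conditional mean, except with probability $2e^{-B/32}$. A union bound over all stages and all $(k,d,\lambda)$ costs $o(1/n)$. On the resulting event, $k$ is added if one of its indices is positive with probability at least $7/8$. It is not added if all these probabilities are at most $1/2$.

*Step 1: no false selections.* Let $\omega\subseteq\nu_0$ and $k\notin\nu_0$. Exchanging $x_{ik}$ and $\tilde x_{ik}$ throughout the third group preserves the joint law and changes the sign of $T_{k,d,\lambda}$. By induction, $\omega_t\subseteq\nu_0$ for all $t$.

*Step 2: removal of the strong components.* Apply Lemma 5 with $Q=M=I$. In its notation, Lemma 2(ii) and (4) give $\theta\ge w_k/2-Cd^{-2r}$ and $\theta'\le Cd^{-2r}$. Lemma 3 with $G=I$ gives $\gamma\le\operatorname{tr}\Gamma\lesssim\sigma^2+\tau^2+w(\omega)$ with probability $1-o(1)$. Thus there is $C_1\ge1$ such that every active $k$ left unselected by a stage starting from $\omega$ satisfies
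$$
w_k\le L^{C_1}\Big[d^{-2r}+\frac{\sqrt d}{N}\{\sigma^2+\tau^2+w(\omega)\}\Big]\qquad\text{for all }d\in\mathcal D,\ d\le N/L. \tag{6}
$$

If $2L^{C_1}q>N$, then $w(\omega)\le Cq\lesssim\tau^2$ from the outset. Otherwise, take the largest $d\in\mathcal D$ with $2L^{C_1}qd\le N$ and sum (6) over $k$. This yields
$$
w(\omega_t)\le\tfrac12w(\omega_{t-1})+L^C(\sigma^2+\tau^2).
$$
Since $w(\emptyset)\le Ce^L$, $\tau^2\ge n^{-2r}$ and $B\ge L^2$, in either case
$$
w(\omega_{B-1})\le w(\omega_{B-2})\lesssim\sigma^2+\tau^2 . \tag{7}
$$

*Step 3: the last stage.* Let $k\notin\omega=\omega_{B-1}$ and $\rho_k^2\ge L^A\Delta$. As $\rho_k^2\le C$, we have $\Delta\le CL^{-A}$. We shall choose a constant $C_2\ge6$, and then $A$ large in terms of $C_2$. The exponents implicit in $\lesssim$ below depend on neither choice.

Let $d$ be the largest power of two not exceeding $L^{-C_2}\Delta^{-1/(2r)}$. For large $A$ we have $d\ge1$, and (2) and (5) give
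$$
d\le nL^{-C_2},\qquad d^{-2r}\le CL^{2rC_2}\Delta,\qquad\frac{\sqrt d\,v}{n}\le\Delta,\qquad\kappa\ge cL^A\Delta\ge d^{-2r}. \tag{8}
$$
By (6) at stage $B-1$ and (7), $w_k/J\lesssim d^{-2r}+\Delta$. For large $A$, Lemma 2(iii) therefore gives
$$
\sum_a\boldsymbol\iota_a^\top\mathbf b_a\ge\kappa/2 . \tag{9}
$$
Apply Lemma 3 to the matrix $G$ with rows $\boldsymbol\iota_a^\top$. By Lemma 2(iii)–(iv), (4) and (7), with probability $1-o(1)$,
$$
\sum_a\boldsymbol\iota_a^\top\Gamma_{\mathbf r}\boldsymbol\iota_a\lesssim\kappa\Big(\frac{\sigma^2+\tau^2}{J}+\kappa\Big). \tag{10}
$$

With $\lambda_0$ as in Lemma 4, let $\lambda$ be the smallest number of the form $2^h$, $h\in\mathbb Z$, such that
$$
\frac\lambda N\ge\frac{\lambda_0}{N}+\frac{\sigma^2+\tau^2}{J}+\kappa .
$$
Then $(\lambda/N)\sqrt{N\wedge J}\lesssim v+\kappa\sqrt n$. Since $v\le n$ and $\kappa\le C$, we have $n^{-2r}\le\lambda\lesssim n^2$, so $\lambda\in\Lambda$.

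By (10) and Lemma 2(iii), $\sum_a\boldsymbol\iota_a^\top(I+N\Gamma_{\mathbf r}/\lambda)\boldsymbol\iota_a\lesssim\kappa$. The Cauchy–Schwarz inequality and (9) now imply
$$
\sum_a\mathbf b_a^\top(I+N\Gamma_{\mathbf r}/\lambda)^{-1}\mathbf b_a\gtrsim\kappa .
$$
Use Lemma 4 with the space $H$ of Lemma 5 and with $\Xi=\int\mathbf e_{k,d}\mathbf e_{k,d}^\top d\pi_k$. With probability $1-o(1)$, the quantities in Lemma 5 satisfy
$$
\theta\gtrsim\kappa,\qquad\theta'\le Cd^{-2r},\qquad\frac{\sqrt d\,\gamma}{N}\lesssim\frac{\sqrt d\,v}{n}+\kappa\sqrt{\frac dn}\le\Delta+\kappa L^{-C_2/2}.
$$
By (8), choosing first $C_2$ and then $A$ large gives $\theta>L(\theta'+\sqrt d\,\gamma/N)$. Lemma 5 shows that $T_{k,d,\lambda}>0$ with probability $1-o(1)$, so $k$ is selected. □

### 3.2. With signals below the threshold

**Theorem 2.** *Let $K$ exceed a constant depending only on $r$. There is a constant $A$ such that the following holds for all large $n$ and all $J\ge1$, $1\le q\le p$ and $\sigma\ge0$. Every selector, even one that knows the design law, has error probability at least $1/3$ in some model satisfying C1–C4 and*
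$$
\rho_k^2\ge(\log n)^{-A}(\Delta\wedge1)\qquad\text{for all }k\in\nu_0 .
$$
*The subjects can be taken i.i.d. Gaussian and the covariates independent. If $v\ge n^{1/2-2r}$, the covariates can be taken uniform on $[0,1)$.*

**Proof.** In this proof $\lesssim$ hides powers of $\log n$ only. We may assume $q\le n^2$, because $\Delta\ge1$ at $q=n^2$. The errors are i.i.d. $N(0,\sigma^2)$ and the intercepts are zero. It suffices to construct two laws of the data, with covariate 1 inactive and active respectively, whose total variation distance is $o(1)$. Each law may be a mixture that gives weight $1-o(1)$ to admissible models.

If $v<n^{1/2-2r}$, then $\Delta\le2n^{-2r}$. Take the covariates uniform on $\{0,1/n,\dots,(n-1)/n\}$. Compare $\nu_0=\emptyset$ with $f_{1j}(t)=n^{-r}\xi_j\sin(2\pi nt)$, where, here and below, the $\xi$'s are independent standard normal variables. The two laws coincide. This is the usual discretization argument for a common design; see Cai and Yuan [2].

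From now on let $v\ge n^{1/2-2r}$ and take the design uniform. Let $\delta$ be the larger of $\sigma^2/(n\sqrt J)$ and $\tau^2/(n\sqrt{n\wedge J})$. Then $\delta\ge n^{-2r-1/2}/2$ and $\Delta\le4\delta^{4r/(4r+1)}$.

*Step 1: the signal.* For integers $1\le d\le n^2$, put $u_d=d^{-2r}/\log n$ and
$$
g_d(t)=\sqrt{u_d/d}\,\sum_{a=1}^d\{\xi_a\cos(2\pi at)+\xi_a'\sin(2\pi at)\}.
$$
By Bernstein's inequality, the Hölder norm of a trigonometric polynomial of degree $d$ is at most $Cd^r$ times its maximum modulus on a grid of $Cd$ points. Hence any centred Gaussian trigonometric polynomial of degree $d$ with variance at most $3u_d$ on that grid satisfies C1.

The covariance matrix of $\{g_d(x_{ik})\}_{i\le n}$ given the design is $u_dG_{d,k}$, where
$$
\mathbb EG_{d,k}=I,\qquad\mathbb E\|G_{d,k}\|_F^2\le n+n^2/d .
$$
Put $d_0=\delta^{-2/(4r+1)}\le4n$ and $d=\lceil d_0(\log n)^{C_3}\rceil$. Under the alternative, let the $f_{1j}$ be independent copies of $g_d$, independent of all other effects. Then $\rho_1^2=u_d\gtrsim\Delta\wedge1$. The response covariance increases by $D=u_dG_{d,1}$, and
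$$
\mathbb E\|D\|_F\le3n\delta(\log n)^{-2rC_3}. \tag{11}
$$

For $\Sigma_0\succeq\eta I$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give
$$
\mathrm{TV}\{N(0,\Sigma_0)^{\otimes J},N(0,\Sigma_0+D)^{\otimes J}\}\le\sqrt J\,\|D\|_F/\eta . \tag{12}
$$
If $\delta=\sigma^2/(n\sqrt J)$, take no other active covariate. Then (11) and (12) with $\eta=\sigma^2$ finish the proof.

*Step 2: the interference.* Now suppose $\delta=\tau^2/(n\sqrt{n\wedge J})$. Since $\delta\le(q/n)^{2r+1}$, we have $q^{2r+1}\ge\sqrt n/2$. Let $m=\lceil n(\log n)^2/q\rceil\le n$.

Draw independent copies $g^{l,a}$ of $g_m$, for $2\le l\le q$ and $a\le4n$. These functions index the models in our mixtures. Given them, under both hypotheses set
$$
f_{lj}=(4n)^{-1/2}\sum_{a=1}^{4n}\xi_{aj}\,g^{l,a}+g'_{lj},
$$
where the $g'_{lj}$ are further independent copies of $g_m$.

By a chi-squared tail bound, all conditional variances on the grid are at most $3u_m$, except with probability $Cqme^{-cn}=o(1)$. The terms $g'_{lj}$ ensure that
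$$
\rho_l^2\ge u_m\gtrsim(1\wedge q/n)^{2r}\ge1\wedge\delta^{4r/(4r+1)}.
$$
The models are therefore admissible with probability $1-o(1)$.

Given the design and the $g^{l,a}$, the response covariance under the null is $\Omega+\Sigma+\sigma^2I$, where $\Sigma=u_m\sum_{l=2}^qG_{m,l}$. Given the design alone, $4n\Omega$ is Wishart with $4n$ degrees of freedom and scale $\Sigma$.

We bound $\Sigma$ from below using the matrix Chernoff inequalities [16]. If $S$ is a sum of independent positive semidefinite $h\times h$ matrices of norm at most $M$, and $\ell=\lambda_{\min}(\mathbb ES)$, they state that
$$
\mathbb P\{\lambda_{\min}(S)\le\ell/2\}\le he^{-\ell/(8M)},\qquad\mathbb P(\|S\|\ge t)\le he^{-t/M}\quad(t\ge e^2\|\mathbb ES\|).
$$
The matrix $G_{m,l}$ is the Gram matrix of $n$ independent unit vectors in $\mathbb R^{2m}$ with second moment $I/(2m)$. Its norm is at most $n$, and it exceeds $M_0=4(n/m+\log n)$ with probability at most $2n^{-3}$. Hence $G_{m,l}1\{\|G_{m,l}\|\le M_0\}$ has mean at least $(1-2n^{-2})I$. Since $q/M_0\ge c(\log n)^2$, with probability $1-o(1)$,
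$$
\Sigma\succeq\eta I,\qquad\eta=qu_m/4\gtrsim\tau^2 . \tag{13}
$$

*Step 3: a shifted Wishart matrix.* Let $W$ be a standard $n\times n$ Wishart matrix with $4n$ degrees of freedom. Its density $\varphi$ is proportional to $\det(W)^ae^{-\operatorname{tr}W/2}$, with $a=(3n-1)/2$. Extended by zero, it is twice continuously differentiable with integrable derivatives. For a symmetric direction $D_0$,
$$
\mathbb E(\partial_{D_0}\log\varphi)^2=-\mathbb E\,\partial_{D_0}^2\log\varphi=a\,\mathbb E\operatorname{tr}\{(W^{-1}D_0)^2\}\le a\operatorname{tr}(D_0^2\,\mathbb EW^{-2})\le C\|D_0\|_F^2/n .
$$
The last step uses $\mathbb EW^{-2}=(4n-1)\{3n(3n-1)(3n-3)\}^{-1}I$; see [18]. Thus
$$
\mathrm{TV}(W,W+D_0)\le\int|\partial_{D_0}\varphi|\le C\|D_0\|_F/\sqrt n .
$$
Taking $D_0=4n\Sigma^{-1/2}D\Sigma^{-1/2}$ gives $\mathrm{TV}(\Omega,\Omega+D)\le C\sqrt n\,\|D\|_F/\eta$ on the event (13).

Given the design, the data arise from $\Omega$ under the null and from $\Omega+D$ under the alternative through the same Markov kernel. The last bound therefore applies to the data. By convexity, so does (12). Altogether, the two laws are at distance at most
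$$
o(1)+C\sqrt{n\wedge J}\;\mathbb E\|D\|_F/\eta .
$$
By (11) and (13), this is $o(1)$ for large $C_3$. □

Theorems 1 and 2 identify the minimax threshold for every $q$ and $\sigma$ once $n\wedge J\ge L^A$. For fixed $\sigma>0$ and $q=O(\log n)$, the sparsity range of [8], the squared signal can be as small as $n^{-2r}+(n\sqrt J)^{-4r/(4r+1)}$. For signals of constant size, $q$ can be as large as $n\sqrt{n\wedge J}$. Both statements are sharp up to logarithmic factors.

### 3.3. With a fixed design

Ding et al. [8] condition on the design and do not impose C2. A short argument weakens their requirement on $J$ in that setting too.

Let $\Psi_k$ be the spline matrix of covariate $k$, and let $\Psi=(\Psi_k)_{k\in\nu_0}$. Write the response covariance as $\mathbf C=\Psi\Sigma\Psi^\top+\mathbf A$, and let $\hat{\mathbf C}$ be its sample version. Put
$$
F_k=n^{-1}\Psi_k^\top\{\mathbf A^{-1}-\mathbf A^{-1}\Psi(\Psi^\top\mathbf A^{-1}\Psi)^{-1}\Psi^\top\mathbf A^{-1}\}\Psi_k,\qquad\phi=\min_{k\notin\nu_0}\lambda_{\min}(F_k).
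$$

**Proposition 1.** *Suppose that $\Sigma\succeq c_0I$ and $\mathbf A\succeq c_0I$ for a fixed $c_0>0$, that $n\phi\to\infty$, and that the entries of $\hat{\mathbf C}-\mathbf C$ are uniformly $O_p(\sqrt{\log n/J})$. If $J\phi^2/\log n\to\infty$, choose $\lambda$ with $n\sqrt{\log n/J}\ll\lambda\ll n\phi$ and set*
$$
\hat\gamma_k=1/\lambda_{\min}\{\Psi_k^\top(\hat{\mathbf C}+\lambda I)^{-1}\Psi_k\}.
$$
*Then $\{k:\hat\gamma_k\ge c_0/2\}=\nu_0$ with probability tending to one.*

**Proof.** With probability tending to one, $\|\hat{\mathbf C}-\mathbf C\|\le\lambda$, and so $\mathbf C\preceq\hat{\mathbf C}+\lambda I\preceq(1+2\lambda/c_0)\mathbf C$. For active $k$, we have $\mathbf C\succeq c_0\Psi_k\Psi_k^\top$, which gives $\hat\gamma_k\ge c_0$. For inactive $k$, the Woodbury identity gives $\Psi_k^\top\mathbf C^{-1}\Psi_k\succeq nF_k$. Hence $\hat\gamma_k\le(1+2\lambda/c_0)/(n\phi)\to0$. □

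The hypotheses follow from those of [8, Theorem 4], with their C5 read uniformly in $k$, and from [8, Lemma 4]. The requirement $J\gg n^2\log n$ is replaced by $J\gg\phi^{-2}\log n$, which is strictly weaker because $\phi^{-1}=o(n)$. No separate bound on $q$ is needed.

## 4. Discussion and conclusion

We have found the minimax threshold for exact selection in model (1), up to logarithmic factors. It separates three obstacles: discretization, noise and interference. Step 3 of the proof of Theorem 2 shows that the interference term survives even when the response covariance is known exactly.

The results have four limitations.

- The logarithmic factors do not match, so the dependence on $\log p$ is not sharp.
- Conditions C2–C4 contain assumptions absent from [8], most importantly access to conditional copies. For arbitrary fixed designs we prove only Proposition 1.
- The term $n^{-2r}$ is shown to be necessary using a design on a grid. For designs with densities, our bounds match when $v\ge n^{1/2-2r}$, for instance when $J\le\sigma^4n^{4r-1}$ or $q\ge n^{1/(2r+1)}$. Outside this range the threshold for such designs may be smaller.
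- The procedure splits the sample heavily to keep the proof simple. We make no claim about its performance in small samples.

## Appendix A

We use Rudelson's inequality in the form of [17, Theorem 5.48]. If $\xi_1,\dots,\xi_N$ are i.i.d. vectors with second moment $\Sigma$, and $h=\mathbb E\max_i\|\xi_i\|^2$, then
$$
\mathbb E\Big\|\sum_i\xi_i\xi_i^\top-N\Sigma\Big\|\le C\big\{(N\|\Sigma\|h\log N)^{1/2}+h\log N\big\}. \tag{14}
$$
We also use $\mathbb E\max_{i\le N}|X_i|\le e\max_i\|X_i\|_L$. All lemmas assume the conditions of Theorem 1.

**Lemma 1.** *(i) For $\zeta,\zeta'\in\mathcal L$ and $s\ge2$,*
$$
\|\boldsymbol\zeta^\top\boldsymbol\zeta'-\mathbb E\zeta\zeta'\|_s\le Cs^CJ^{-1/2}\|\zeta\|_2\|\zeta'\|_2 .
$$
*(ii) We have $\Gamma_{\boldsymbol\varepsilon}\preceq C\sigma^2I/J$. Let $\mathbf E$ have $N$ independent rows distributed as $\boldsymbol\varepsilon$, let $G$ be a fixed matrix, and put $\bar\sigma^2=\mathbb E\|\boldsymbol\varepsilon\|^2$. Then*
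$$
\mathbb E\|\mathbf EG\|^2\lesssim\frac{\sigma^2}{J}(N\|G\|^2+\|G\|_F^2),\qquad\mathbb E\|\mathbf E\mathbf E^\top-\bar\sigma^2I\|\lesssim\sigma^2\big(\sqrt{N/J}+N/J\big).
$$

**Proof.** For centred variables $X_j$ with natural filtration $\mathcal M_j$, the moment inequality of Dedecker and Doukhan [7] and Hölder's inequality give
$$
\Big\|\sum_jX_j\Big\|_s^2\le2s\sum_{i\le j}\|X_i\|_s\,\|\mathbb E(X_j\mid\mathcal M_i)\|_s .
$$
For $j>i$, McLeish's inequality [13] bounds the last factor by $6\alpha(j-i)^{1/(2s)}\|X_j\|_{2s}$. Under C3, $\sum_h\alpha(h)^{1/(2s)}\le Cs^C$. For deterministic weights $u$ it follows that
$$
\Big\|\sum_ju_jX_j\Big\|_s\le Cs^C\|u\|\max_j\|X_j\|_{2s}.
$$
Applying this to $\zeta_j$, $\zeta'_j$ and $\zeta_j\zeta'_j-\mathbb E\zeta\zeta'$ proves (i).

In the same way,
$$
\|u^\top\boldsymbol\varepsilon\|_s\le Cs^C\sigma\|u\|/\sqrt J,\qquad\big\|\|\boldsymbol\varepsilon\|^2-\bar\sigma^2\big\|_s\le Cs^C\sigma^2/\sqrt J .
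$$
These inequalities bound $\Gamma_{\boldsymbol\varepsilon}$ and the diagonal of $\mathbf E\mathbf E^\top-\bar\sigma^2I$. By Minkowski's inequality, $\mathbb E\max_i\|G^\top\boldsymbol\varepsilon_i\|^2\lesssim\sigma^2\|G\|_F^2/J$, so (14) gives the bound on $\mathbf EG$.

The off-diagonal part of $\mathbf E\mathbf E^\top$ is four times the average, over all subsets $\mathcal I$ of rows, of the block $\mathbf E_{\mathcal I}\mathbf E_{\mathcal I^c}^\top$ padded with zeros. Apply the bound just proved conditionally with $G=\mathbf E_{\mathcal I^c}^\top$, and then with $G=I$. This gives
$$
\mathbb E\|\mathbf E_{\mathcal I}\mathbf E_{\mathcal I^c}^\top\|^2\lesssim\frac{\sigma^2N}{J}\,\mathbb E\|\mathbf E\|^2\lesssim\frac{\sigma^4N(N+J)}{J^2},
$$
which completes the proof. □

**Lemma 2.** *With probability at least $1-1/(2n)$, the following hold for all $k\in\nu_0$, $l\in\nu_0\setminus\{k\}$, $d\in\mathcal D$ and $d'\in\mathcal D\cup\{0\}$, with $b_a,\iota_a,\kappa$ defined from $(k,d)$.*

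*(i) $J^{-1}\sum_j|f_{kj}|_r^2\lesssim1$.*

*(ii) $w_{k,d'}/2\le\int\|\mathbf e_{k,d'}\|^2d\pi_k\le2w_{k,d'}$.*

*(iii) $\sum_a\|\boldsymbol\iota_a\|^2\le2\kappa$ and $|\sum_a\boldsymbol\iota_a^\top\mathbf b_a-\kappa|\lesssim(\kappa w_k/J)^{1/2}$.*

*(iv) $\sum_a\int(\boldsymbol\iota_a^\top\mathbf e_{l,d'})^2d\pi_l\lesssim\kappa w_{l,d'}/J$ and $\sum_a\int(\boldsymbol\iota_a^\top\mathbf e_{k,0})^2d\pi_k\lesssim\kappa(w_k/J+\kappa+d^{-2r})$.*

**Proof.** At the population level, $\sum_a\mathbb E\iota_ab_a=\kappa$, $\sum_a\mathbb Eb_a^2\le w_k$ and $\mathbb E\iota_ae_{l,d'}(t)=0$. In $\mathbb E\iota_ae_{k,0}(t)$ we may replace $e_{k,0}(t)$ by its residual from $\mathcal L_{-k}$. The Cauchy–Schwarz inequality then gives
$$
\sum_a\int\{\mathbb E\iota_ae_{k,0}(t)\}^2d\pi_k(t)\le2\kappa(\kappa+w_{k,d}).
$$
Bound the $L_{4L}$ norms of the sampling errors, summed over $a$ and integrated over $t$, by Lemma 1(i) and Minkowski's inequality. For (i), use C1 directly. The factors $1/2$ and $2$ follow from $J\ge L^A$. A variable exceeds $e$ times its $L_{4L}$ norm with probability at most $e^{-4L}$, and there are at most $Ce^{2L}$ inequalities. □

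From here on we condition on subject effects satisfying Lemma 2 and fix $\omega\subseteq\nu_0$. Put $m_l=m(|\omega|)$ for $l\in\omega$ and $m_l=m(q)$ for $l\in\nu_0\setminus\omega$. Let $\mathcal F$ be the space spanned by the constants and the functions $h_l(x_l)$ with $l\in\nu_0$ and $h_l\in V_{m_l}$.

We have $m_l\ge m(q)$ and $\sum_lm_l\le2N/L^2$, so $\dim\mathcal F\le N/2$. Centring the summands and using (3), C4 and the Cauchy–Schwarz inequality gives
$$
\|h\|_\infty^2\le CNL^{-2}\,\mathbb Eh(x)^2,\qquad h\in\mathcal F. \tag{15}
$$

**Lemma 3.** *For any fixed matrix $G$, with probability $1-o(1)$ over the first group,*
$$
\operatorname{tr}(G\Gamma_{\mathbf r}G^\top)\lesssim\sum_{l\in\omega}\int\|G\mathbf e_{l,m_l}\|^2d\pi_l+\sum_{l\in\nu_0\setminus\omega}\int\|G\mathbf e_{l,0}\|^2d\pi_l+\frac{\sigma^2\|G\|_F^2}{J}.
$$

**Proof.** The regression space is contained in $\mathcal F$. Apply (14) and (15) to an orthonormal basis of it. With probability $1-o(1)$, every element has squared empirical norm at least half its squared population norm.

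Put $\mathbf r^*=\sum_{l\in\omega}\mathbf e_{l,m_l}+\sum_{l\in\nu_0\setminus\omega}\mathbf e_{l,0}$. On this event $\mathbf r=\mathbf r^*-\hat{\mathbf h}$, where $\hat{\mathbf h}$ is the least squares fit to the values $\mathbf r^*(x_i)+\boldsymbol\varepsilon_i$. Least squares is linear and contracts the empirical norm, so
$$
\mathbb E_x\|G\hat{\mathbf h}(x)\|^2\le\frac2N\sum_i\|G\{\mathbf r^*(x_i)+\boldsymbol\varepsilon_i\}\|^2 .
$$
Markov's inequality, C4 and Lemma 1(ii) give the result. □

The next lemma controls the possibly indefinite filter by a positive definite matrix.

**Lemma 4.** *Let $\lambda\ge\lambda_0=L^{C_0}\{\tau^2+\sigma^2(\sqrt{N/J}+N/J)\}$ be finite, with $C_0$ a large constant. Fix the first group, a subspace $H\subseteq\mathbb R^J$ of dimension at most $2\bar rN$, and a matrix $\Xi\succeq0$. With probability $1-o(1)$ over the second group, there is $M\succ0$ such that:*

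*(a) $-4M\preceq Q_\lambda\preceq4M$, and $u^\top Q_\lambda u\ge u^\top Mu/2$ for $u\in H$;*

*(b) $u^\top Mu\ge c\,u^\top(I+N\Gamma_{\mathbf r}/\lambda)^{-1}u$ for $u\in H$;*

*(c) $\|M^{1/2}\Gamma M^{1/2}\|_F\le C(\lambda/N)\sqrt{N\wedge J}$;*

*(d) $\operatorname{tr}(M\Xi)\le2\operatorname{tr}\Xi$.*

**Proof.** *Step 1: the noiseless rows.* Write $\mathbf r=\mathbf g+\mathbf e$, where $\mathbf e(x)=\sum_{l\in\nu_0}\mathbf e_{l,m_l}(x_l)$ and the coordinates of $\mathbf g$ lie in $\mathcal F$. Let $\Gamma_{\mathbf g}$ and $\Gamma_{\mathbf e}$ be their second moment matrices.

Each $\mathbf e_{l,m_l}$ is orthogonal to $V_{m_l}$ in $L_2(\pi_l)$. Hence C4 gives $\Gamma_{\mathbf e}\preceq K^2\Gamma_{\mathbf r}$, and therefore $\Gamma_{\mathbf g}\preceq C\Gamma_{\mathbf r}$. Next apply the moment bound of C4 to each subject. With Minkowski's inequality, (4) and Lemma 2(i), this gives
$$
\mathbb E\max_{i\le N}\|\mathbf e(x_i)\|^2\lesssim\tau^2 . \tag{16}
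$$

The vector $\xi=(\Gamma_{\mathbf r}+\lambda I/N)^{-1/2}\mathbf r(x)$ has second moment at most $I$. By (15), applied to each linear functional of $\mathbf g$,
$$
\|\xi\|^2\le CN/L^2+2N\|\mathbf e(x)\|^2/\lambda .
$$
So (14) and (16) show that the empirical second moment of $\xi$ is within $1/2$ of its mean, with probability $1-o(1)$. Write $Z=\mathbf R+\mathbf E$, where $\mathbf R$ has rows $\mathbf r(x_i)^\top$. In the semidefinite order,
$$
\mathbf R^\top\mathbf R+\lambda I\asymp N\Gamma_{\mathbf r}+\lambda I . \tag{17}
$$

*Step 2: the loading cancels the noise.* Let $\Pi$ project onto the span of $H$, the rows of $\mathbf R$, all values of $\mathbf g$, and the leading $N\wedge J$ eigenvectors of $\Gamma_{\mathbf e}$. It has rank at most $CN$ and is independent of $\mathbf E$. Put $U=Z\Pi=\mathbf R+\mathbf E\Pi$ and $W=\mathbf E(I-\Pi)$, so that $\hat C=UU^\top+WW^\top$.

Let $\eta=\lambda/20$. By Lemma 1(ii), (16) and Markov's inequality, with probability $1-o(1)$,
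$$
\|\mathbf E\Pi\|^2\le\eta,\qquad\|\mathbf E\mathbf E^\top-\bar\sigma^2I\|\le\eta,\qquad\max_i\|\mathbf e(x_i)\|^2\le\eta .
$$
Hence $\|WW^\top-\bar\sigma^2I\|\le2\eta$, and (17) also holds with $U$ in place of $\mathbf R$.

The vectors $t\in\mathbb R^N$ with $\sum_it_i\mathbf g(x_i)=0$ form a space of dimension at least $N/2$. Averaging over an orthonormal basis of this space gives a unit vector with $\|\mathbf R^\top t\|^2\le2\eta$, and so $\|U^\top t\|^2\le6\eta$. Therefore $\bar\sigma^2-2\eta\le\lambda_{\min}(\hat C)\le\bar\sigma^2+8\eta$. The matrix $D=WW^\top+\{\lambda-\lambda_{\min}(\hat C)\}I$ thus satisfies
$$
\lambda I/2\preceq D\preceq3\lambda I/2 . \tag{18}
$$

*Step 3: construction of $M$.* For $z=u+w$ with $u=\Pi z$, define
$$
z^\top Mz=u^\top(I+U^\top U/\lambda)^{-1}u+\|w\|^2+\|Ww\|^2/\lambda .
$$
The first term equals $\min_t\{\|u-U^\top t\|^2+\lambda\|t\|^2\}$. Completing the square also gives
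$$
z^\top Q_\lambda z=\|w\|^2+\min_t\{\|u-U^\top t\|^2+t^\top Dt-2t^\top Ww\}.
$$
Now (a) follows from (18) and the inequality $2|t^\top Ww|\le\lambda\|t\|^2/4+4\|Ww\|^2/\lambda$, noting that $w=0$ on $H$. Part (b) follows from (17) for $U$.

For (d), use $M\preceq I+W^\top W/\lambda$, the bound $\mathbb E\operatorname{tr}(W^\top W\Xi)\le CN\sigma^2J^{-1}\operatorname{tr}\Xi$, and Markov's inequality.

*Step 4: proof of (c).* The Frobenius norm of a positive semidefinite matrix is at most the sum of the Frobenius norms of its two diagonal blocks. We have $N\Gamma\preceq N\Gamma_{\mathbf r}+\lambda I$. By (17) for $U$, the block of $M^{1/2}\Gamma M^{1/2}$ on the range of $\Pi$ has norm at most $C\lambda/N$. Its rank is at most $C(N\wedge J)$. If $J\le N$, then $\Pi=I$ and we are done.

Otherwise, put $\Gamma_\perp=(I-\Pi)\Gamma(I-\Pi)=(I-\Pi)(\Gamma_{\mathbf e}+\Gamma_{\boldsymbol\varepsilon})(I-\Pi)$. The contribution of $\Gamma_{\mathbf e}$ has trace $\lesssim\tau^2$. It has norm $\lesssim\tau^2/N$, because the leading $N$ eigenvectors were removed. Hence
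$$
\|\Gamma_\perp\|_F\lesssim\tau^2/\sqrt N+\sigma^2/\sqrt J,\qquad N\|\Gamma_\perp\|+\operatorname{tr}\Gamma_\perp\lesssim\tau^2+\sigma^2 .
$$
By Lemma 1(ii),
$$
\mathbb E\|\mathbf E\Gamma_\perp^{1/2}\|^2\lesssim\sigma^2(\tau^2+\sigma^2)/J\le(\tau^2+\sigma^2\sqrt{N/J})^2/N .
$$
For large $C_0$ we therefore have $\|\Gamma_\perp\|_F\le\lambda/\sqrt N$ and, with probability $1-o(1)$, $\|\mathbf E\Gamma_\perp^{1/2}\|^2\le\lambda^2/N$. The second block then has Frobenius norm
$$
\|\Gamma_\perp^{1/2}(I+W^\top W/\lambda)\Gamma_\perp^{1/2}\|_F\le\|\Gamma_\perp\|_F+\sqrt N\,\|\mathbf E\Gamma_\perp^{1/2}\|^2/\lambda\le2\lambda/\sqrt N .
$$
This proves (c). □

**Lemma 5.** *Fix the first two groups, $k\in\nu_0\setminus\omega$, and $d\in\mathcal D$ with $d\le N/L$. Let $H$ be spanned by the vectors $\mathbf b_a$ and $\mathbb E[\{\psi_a(x_k)-\psi_a(\tilde x_k)\}\mathbf e_{k,0}(x_k)]$. Suppose that $Q=Q_\lambda$ and $M\succ0$ satisfy property (a) of Lemma 4. Put*
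$$
\theta=\sum_a\mathbf b_a^\top M\mathbf b_a,\qquad\theta'=\int\mathbf e_{k,d}^\top M\mathbf e_{k,d}\,d\pi_k,\qquad\gamma=\|M^{1/2}\Gamma M^{1/2}\|_F .
$$
*If $\theta>L(\theta'+\sqrt d\,\gamma/N)$, then $T_{k,d,\lambda}>0$ with probability $1-o(1)$.*

**Proof.** Put $\mathbf h=M^{1/2}\mathbf e_{k,0}$ and $\mathbf u=M^{1/2}(\mathbf e_{k,0}-\mathbf e_{k,d})$. The function $\mathbf u$ is $\pi_k$-centred and has coordinates in $V_d$. Also $\int\|\mathbf u\|^2d\pi_k=\theta$ and $\int\|\mathbf h\|^2d\pi_k=\theta+\theta'\le2\theta$.

Let $\delta=\psi(x_k)-\psi(\tilde x_k)$ and $\xi=\delta\otimes M^{1/2}\mathbf z$. Since $k\notin\omega$, the vector $\mathbf s=M^{1/2}\mathbf z-\mathbf h(x_k)$ depends only on $(x_{-k},\boldsymbol\varepsilon)$. Hence $\beta=\mathbb E\xi=\mathbb E\{\delta\otimes\mathbf h(x_k)\}$.

Pair $\beta$ with the coefficients of $\mathbf u$ in the basis $\psi$. By (3),
$$
C\sqrt\theta\,\|\beta\|\ge\mathbb E\{\mathbf u(x_k)-\mathbf u(\tilde x_k)\}^\top\mathbf h(x_k)\ge\mathbb E\operatorname{tr}\operatorname{cov}\{\mathbf u(x_k)\mid x_{-k}\}-2\sqrt{\theta\theta'}\ge c\theta .
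$$
Thus $\|\beta\|^2\ge c\theta$.

Again by (3), $\mathbb E(\delta\delta^\top\mid x_{-k},\boldsymbol\varepsilon)\preceq CI$ and $\|\delta\|^2\le Cd$. So $\Sigma=\operatorname{cov}(\xi)$ satisfies
$$
\Sigma\preceq CI\otimes\mathbb E\mathbf s\mathbf s^\top+2\,\mathbb E(\delta\delta^\top\otimes\mathbf h\mathbf h^\top).
$$
We have $\|\mathbb E\mathbf s\mathbf s^\top\|_F\le2\gamma+4\theta$. Bounding the second matrix by its trace gives
$$
\|\Sigma\|_F\le C\sqrt d\,(\gamma+\theta)+Cd\theta\le CN\theta/L .
$$

Finally, $T_{k,d,\lambda}=\bar\xi_3^\top O\bar\xi_4$, where $\bar\xi_3,\bar\xi_4$ are the independent averages of $\xi$ over the last two groups, and $O=I\otimes M^{-1/2}QM^{-1/2}$ has norm at most 4. By (a) and the definition of $H$, the mean of the index is at least $\|\beta\|^2/2$. Its variance is at most
$$
32\|\beta\|^2\|\Sigma\|_F/N+16\|\Sigma\|_F^2/N^2\le C\|\beta\|^4/L .
$$
Chebyshev's inequality completes the proof. □
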